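\documentclass[11pt,a4paper]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\m}{\mathsf{m}}
\newcommand{\n}{\mathsf{n}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Div}{\operatorname{Div}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\avg}[1]{\frac{1}{|#1|}\int_{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title[Boundary and localized control of a shear--thickening fluid]
{Boundary and localized control of a nonsmooth shear--thickening fluid:
a dichotomy for analytic forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a nonsmooth stationary model of shear-thickening flow in two and three dimensions under a fixed real analytic volume force, and prove a dichotomy. In the first alternative, the linear Stokes system has a local solution whose shear rate is identically equal to the thickening threshold. The map from boundary data to states then fails to be G\^ateaux differentiable for some ball. In the second alternative, on every Lipschitz domain compactly contained in the region of analyticity and for every weak solution, the set where the shear rate is within $t$ of the threshold has measure $O(t^\gamma)$ for some $\gamma>0$. The map from boundary data to states in $L^2$ then has a locally H\"older continuous Fr\'echet derivative. For polynomial forces in the plane, the second alternative holds exactly when the force is not a gradient. For unconstrained controls acting on an open subset whose boundary has measure zero, local minimizers are strongly stationary if the second alternative holds outside that subset. A planar example with zero force shows that this hypothesis cannot be dropped.
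\end{abstract}

\maketitle

\section{Introduction}
Strong stationarity is the most informative first-order system in the control of nonsmooth equations and variational inequalities. Since the work of Mignot \cite{Mignot} it has been derived by a density argument that needs controls acting in the whole domain; see \cite{HMW,MS,CCMW}. If the control acts on the boundary or on a subdomain, this argument is not available. One then has to understand the \emph{active set}, on which the state meets a kink of the nonlinearity. A similar difficulty is caused by control constraints, for which conditions on the unknown optimal solution have been used \cite{NS}. Strong stationarity can fail in related problems; see \cite[Section 5.4]{HW}.

When the kink depends on the value of the state, one can use that the gradient of a Sobolev function vanishes almost everywhere on a level set. This is how Clason, Nhu and R\"osch \cite{CNR} obtain a $C^1$ solution operator for a nonsmooth quasilinear equation. When the kink depends on the gradient of the state, this observation does not decide whether the active set is negligible.

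We treat this question for the shear-thickening model of De los Reyes and Stadler \cite{DS}. For unconstrained controls distributed over the whole domain, De los Reyes and Quiloango \cite{DQ} proved directional differentiability of its solution operator and derived a strong stationarity system. Their paper is our starting point.

Let $N\in\{2,3\}$, let $D\subset\R^N$ be open and let $f:D\to\R^N$ be real analytic. A \emph{flow} in a bounded Lipschitz domain $\Omega\Subset D$ is a solenoidal field $y\in H^1(\Omega)^N$, with arbitrary boundary values, such that
\begin{equation}\label{eq:state}
\mu\int_\Omega \e y:\e v+\nu\int_\Omega \m(\e y):\e v=\int_\Omega f\cdot v,\qquad\forall v\in Y(\Omega).
\end{equation}
Here $Y(\Omega)=\{v\in H^1_0(\Omega)^N:\nabla\cdot v=0\}$, $\e y=\frac12(\nabla y+\nabla y^T)$ and
\[
\m(E)=(|E|-g)^+\frac{E}{|E|},\qquad \m(0)=0 .
\]
We assume $\mu>0$, $g>0$, $\nu>-\mu$ and $\nu\ne0$. Positive $\nu$ gives shear thickening, and negative $\nu$ gives the bi-viscosity approximation of a Bingham fluid. The active set is $\A=\{|\e y|=g\}$.

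There is one evident way in which $\A$ can be large. We call a smooth field $h$ on a ball contained in $D$ a \emph{Stokes flow} if, for some pressure $\pi$,
\begin{equation}\label{eq:stokes}
-\mu\Div\e h+\nabla\pi=f,\qquad \nabla\cdot h=0,
\end{equation}
and a \emph{critical flow} if in addition $|\e h|\equiv g$. A critical flow solves \eqref{eq:state} and is active everywhere.

Our main result is that this is the only obstruction. If there is no critical flow in $D$, then every flow satisfies
\begin{equation}\label{eq:power}
\big|\{x\in\Omega:\ \big||\e y(x)|-g\big|\le t\}\big|\le Ct^\gamma,\qquad\forall t>0,
\end{equation}
with $\gamma>0$ independent of $y$ and $C$ uniform on bounded sets of flows (Theorem \ref{th:power}). Inequalities of this form usually enter control theory as structural assumptions on an unknown solution; see, e.g., \cite{WW}. Here it follows from a necessary and sufficient condition on the data. The same condition is equivalent to G\^ateaux differentiability of the boundary-to-state operators on all such $\Omega$, and also to their local $C^{1,\theta}$ regularity as maps into $L^2$ (Theorem \ref{th:main}). Under this condition, boundary control of \eqref{eq:state} with a tracking functional is a continuously differentiable optimization problem.

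For polynomial forces in the plane the condition reduces to $\curl f\not\equiv0$. In both dimensions it holds after almost every polynomial perturbation of degree at most $16$ (Theorem \ref{th:forces}). For $\nu>0$, and if the condition holds outside the control region, the system of \cite{DQ} remains necessary for localized controls (Theorem \ref{th:strong}). For $f=0$, which is the equation of \cite{DQ}, that system can fail at a unique global minimizer once a disc is removed from the control region (Theorem \ref{th:counter}).

The proof of \eqref{eq:power} builds on two classical ideas. Caccioppoli's inequality forces infinite order vanishing at density points of a zero set \cite{dFG}, and doubling yields power bounds for sublevel sets \cite{GL}. Neither applies directly, since $|\e y|-g$ does not solve a closed elliptic equation and we know of no unique continuation theorem for \eqref{eq:state}. We prove instead a Caccioppoli inequality for $|\e y|-g$ in which larger scales enter with weights of arbitrarily high order. Unique continuation is replaced by a real, quantitative variant of Ritt's theorem of zeros \cite{Ritt}. The finite-dimensional precedent for recovering good optimality conditions by perturbing the data is \cite{SS}. The exponents $\gamma$ and $\theta$ are not explicit, and we do not describe the active sets of individual flows when critical flows exist.

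\emph{Outline.} Section \ref{s:critical} deals with critical flows. Section \ref{s:local} contains the local estimates, from which \eqref{eq:power} is deduced in Section \ref{s:size}. The dichotomy is proved in Section \ref{s:diff}, and localized controls are treated in Section \ref{s:strong}.

\emph{Notation.} The $L^2$ norm and scalar product are $\norm{\cdot}$ and $(\cdot,\cdot)$, and matrices carry the Frobenius norm. We set $|F|_{k,x}=\sum_{|\beta|\le k}|\partial^\beta F(x)|$ and $\phi_h=|\e h|^2-g^2$. We write $\nabla^\perp\psi=(\partial_2\psi,-\partial_1\psi)$, with a zero appended if $N=3$. A nonzero symmetric trace-free matrix $E$ is, in suitable orthonormal coordinates, diagonal with $E_{11}\ne E_{22}$, and then
\begin{equation}\label{eq:diag}
E:\e\nabla^\perp\psi=(E_{11}-E_{22})\,\partial_1\partial_2\psi .
\end{equation}

\section{Critical flows}\label{s:critical}
\subsection{An inequality for Taylor coefficients}
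We first show that the absence of critical flows can be detected at a finite order. Two known results are needed.

The first is the \L ojasiewicz inequality \cite[Theorem 6.4]{BM}. If $F,G$ are analytic near a compact semianalytic set, and $G$ vanishes at all zeros of $F$ in this set, then $|G|^\ell\le C|F|$ on the set for some $\ell\in\mathbb N$.

The second is the theory of Ritt and Riquier \cite[Chapters VIII and IX]{Ritt}. Let $B$ be an open ball, $\cO$ the ring of real analytic functions near $\overline B$, and $\mathbb K$ its field of fractions. Let $\xi$ be the list of all partial derivatives of finitely many unknown functions. They are ranked by order, then lexicographically by multi-index, then by the index of the unknown. The polynomial rings $\cO[\xi]\subset\mathbb K[\xi]$ carry the total derivatives $\partial_i$, and an ideal closed under these is called differential.
\begin{enumerate}[(R1)]
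\item Every proper radical differential ideal of $\mathbb K[\xi]$ is a finite intersection of prime differential ideals.
\item A nonzero prime differential ideal $\mathfrak p$ has a characteristic set $A_1,\dots,A_r\in\mathfrak p\cap\cO[\xi]$. The product $\Theta$ of its initials and separants is not in $\mathfrak p$. For each $P\in\mathfrak p\cap\cO[\xi]$, some $\Theta^eP$ lies in the differential ideal of $\cO[\xi]$ generated by the $A_i$.
\item Near a point $(x,\xi)$ where all $A_i$ vanish and $\Theta\neq0$, the equations $A_i=0$, solved for their leaders, form a passive orthonomic system. By Riquier's theorem it has an analytic solution near $x$ for which the derivatives occurring in the $A_i$ take the given values at $x$.
\end{enumerate}
If the point in (R3) is real and the remaining parametric derivatives are set to zero, then all Taylor coefficients, and hence the solution, are real.

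\begin{proposition}\label{pr:jet}
Let $B\Subset D$ be an open ball, no subball of which carries a critical flow. Then there are $k\in\mathbb N$ and a nonnegative $\varrho\in\cO\setminus\{0\}$ such that
\begin{equation}\label{eq:jet}
\varrho(x)\le(1+|\e h|_{k,x})^k\,|\phi_h|_{k,x}
\end{equation}
for every $x\in B$ and every Stokes flow $h$ defined near $x$.
\end{proposition}

\begin{proof}
Let $\xi$ list the derivatives of $(h,\pi)$. Regard the equations \eqref{eq:stokes} and $\phi_h=0$ as elements of $\cO[\xi]$. Let $E_k$ be the sum of the squares of their total derivatives of order at most $k$. Let $V_k$ be the set of real points $(x,\xi)$ with $x\in B$ and $E_k(x,\xi)=0$. These sets decrease with $k$, so
\[
J=\{P\in\cO[\xi]:\ P=0\text{ on }V_k\text{ for some }k\}
\]
is a radical ideal containing the equations.

\textbf{Step 1.} Suppose $P=0$ on $V_k$, and keep only the finitely many variables occurring in $P$ and $E_k$. Let $d$ be a quadratic polynomial that is positive in $B$ and zero on $\partial B$. Let $e$ exceed the degrees of $P$ and $E_k$, and substitute $\xi=\zeta/(1-|\zeta|^2)$. The functions $F=(1-|\zeta|^2)^eE_k$ and $G=d\,(1-|\zeta|^2)^eP$ are analytic near $\overline B\times\{|\zeta|\le1\}$, and on this set $F=0$ implies $G=0$. Since $1-|\zeta|^2\ge c/(1+|\xi|)$, the \L ojasiewicz inequality gives
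\begin{equation}\label{eq:loj}
|d(x)P(x,\xi)|^\ell\le C(1+|\xi|)^{e\ell}E_k(x,\xi)\qquad\text{for all }x\in B\text{ and all real }\xi.
\end{equation}

\textbf{Step 2.} The ideal $J$ is differential. Indeed, with $P,k,\ell$ as above, let $(x,\xi)\in V_{k+\ell}$. Choose polynomials $(h,\pi)$ whose derivatives at $x$ agree with $\xi$ up to a sufficiently high order. Evaluated along these polynomials at $x+z$, we have $E_k=O(|z|^{2\ell+2})$. By \eqref{eq:loj}, $P=O(|z|^2)$. Thus every $\partial_iP$ vanishes on $V_{k+\ell}$.

\textbf{Step 3.} We claim that $J\cap\cO\ne\{0\}$. Otherwise $J$ generates a proper radical differential ideal of $\mathbb K[\xi]$. Write it as an irredundant intersection $\mathfrak p_1\cap\dots\cap\mathfrak p_q$ by (R1), and apply (R2) to $\mathfrak p_1$. Choose $G\notin\mathfrak p_1$ that lies in all the other $\mathfrak p_i$. After multiplying $G$ by a nonzero element of $\cO$, we have $G\in\cO[\xi]$ and $GA_i\in J$ for all $i$. So all $GA_i$ vanish on some $V_k$.

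On the other hand, $G\Theta\notin\mathfrak p_1$, so $G\Theta\notin J$. Hence $G\Theta\ne0$ at some point of $V_k$. At this point all $A_i$ vanish and $\Theta\ne0$. The real analytic solution from (R3) annihilates every element of $J$ near this point, by (R2). It is therefore a critical flow, contrary to the hypothesis.

\textbf{Step 4.} Apply \eqref{eq:loj} to a nonzero $P\in J\cap\cO$. For a Stokes flow we have $E_k\le|\phi_h|_{k,x}^2$. Second derivatives of $h$ are linear combinations of first derivatives of $\e h$, and $\nabla\pi$ is given by \eqref{eq:stokes}. After subtracting a rigid motion from $h$ and a constant from $\pi$, we thus have $|\xi|\le C(1+|\e h|_{k+1,x})$. Enlarging $k$, we obtain \eqref{eq:jet} with $\varrho=c\,(dP)^{2\ell}$ and $c>0$ small.
\end{proof}

\subsection{Forces without critical flows}
The argument for part (a) below is that behind Balk's description of polyanalytic functions of constant modulus \cite{Balk}.

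\begin{theorem}\label{th:forces}
\begin{enumerate}[(a)]
\item Let $N=2$ and let $f$ be a polynomial. A critical flow exists in some ball if and only if $f$ is a gradient.
\item Let $N\in\{2,3\}$ and let $f$ be analytic in $D$. For Lebesgue almost every polynomial field $q$ of degree at most $16$, the force $f+q$ has no critical flow in $D$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $f=\nabla\pi$, every solenoidal linear field with $|\e h|=g$ is critical. Conversely, let $h=\nabla^\perp\psi$ be critical. Since $\Delta^2\psi$ is a nonzero multiple of $\curl f$, the function $\psi$ is analytic. Extend it holomorphically to a bidisc in the variables $z=x_1+ix_2$ and $w=x_1-ix_2$. As $|\e h|^2=8\psi_{zz}\psi_{ww}$, the functions $a=\sqrt8\,\psi_{zz}/g$ and $b=\sqrt8\,\psi_{ww}/g$ satisfy
\[
ab=1,\qquad a_{ww}=b_{zz}=c\,\curl f,\qquad c\neq0 .
\]
So $a$ is a polynomial in $w$ and $b$ is a polynomial in $z$, both of bounded degree.

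For fixed $w$, the function $a=1/b$ is rational in $z$. Lagrange interpolation in $w$ gives $a=P(z,w)/P_1(z)$ with polynomials $P,P_1$. In the same way $b=\tilde P(z,w)/P_2(w)$. Then $P\tilde P=P_1(z)P_2(w)$. By unique factorization, $a$ is a function of $z$ times a function of $w$. Hence $a=Q_2(w)/Q_1(z)$, where $Q_1,Q_2$ are polynomials because $a$ is polynomial in $w$ and $1/a$ is polynomial in $z$. The identity $a_{ww}=b_{zz}$ becomes $Q_2Q_2''(w)=Q_1Q_1''(z)$, so both sides are constant. For polynomials this forces $Q_1''=Q_2''=0$. Thus $\curl f=0$.

(b) Let $\mathcal P_k$ be the space of polynomials of degree at most $k$, and $d_k=\dim\mathcal P_k$. Consider
\[
\mathcal V=\{(h,\pi)\in\mathcal P_{18}^N\times\mathcal P_{17}:\ \nabla\cdot h=0,\ \phi_h=O(|x|^{18})\}.
\]
The solenoidal pairs form a space of dimension $Nd_{18}$. The linearization of the last constraint maps $v$ to the Taylor polynomial of degree $17$ of $2\e h:\e v$. It is onto $\mathcal P_{17}$, because by \eqref{eq:diag} with $E=\e h(0)$ every homogeneous polynomial occurs as a lowest order term. So $\mathcal V$ is a manifold of dimension $Nd_{18}-d_{17}$.

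This is less than $Nd_{16}$: the numbers are $209<306$ for $N=2$ and $2850<2907$ for $N=3$. Therefore the image $\Sigma$ of $\mathcal V$ under $(h,\pi)\mapsto-\mu\Div\e h+\nabla\pi$ is a null set in $\mathcal P_{16}^N$. If $f+q$ has a critical flow, then its Taylor polynomial of degree $16$ at some rational point lies in $\Sigma$. This confines $q$ to a countable union of null sets.
\end{proof}

\section{Local estimates for the shear rate}\label{s:local}
Let $y$ be a flow in $\Omega\Subset D$ and set
\[
s=|\e y|-g .
\]
We fix $x_0$ and consider balls $B_r=B_r(x_0)\subset\Omega$ with $r\le1$. Constants in this section do not depend on $y$, $x_0$ or $r$. Since $\m$ is monotone and $1$-Lipschitz, the map $E\mapsto\mu E+\nu\m(E)$ is Lipschitz and strongly monotone. We use the scaled norms
\[
[F]_r=\Big(\avg{B_r}|F|^2\Big)^{1/2},\qquad \norm F_{k,r}=\sum_{i\le k}r^i\sup_{B_{r/2}}|\nabla^iF| .
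\]
Taylor's formula and the equivalence of norms on polynomials give
\begin{equation}\label{eq:interp}
\norm F_{k,r}\le C_k\Big(\avg{B_{r/2}}|F|+r^{k+1}\sup_{B_{r/2}}|\nabla^{k+1}F|\Big).
\end{equation}

\subsection{Comparison with Stokes flows}
Let $h_r\in y+Y(B_r)$ solve \eqref{eq:stokes} in $B_r$. Put $H_r=\e h_r$, $W_r=\e y-H_r$ and $\phi_r=|H_r|^2-g^2$. Then
\begin{equation}\label{eq:W}
\int_{B_r}\big(\mu W_r+\nu\m(H_r+W_r)\big):\e v=0,\qquad\forall v\in Y(B_r),
\end{equation}
and we have
\begin{equation}\label{eq:basic}
[W_r]_r\le C[s]_r,\qquad \norm{H_r}_{k,r}\le C_k(1+[s]_r),\qquad \avg{B_r}|\phi_r|\le C(1+[s]_r)[s]_r .
\end{equation}
For the first bound, test \eqref{eq:W} with $y-h_r$ and use $|\m(\e y)|=s^+$. The second is the interior estimate for $\Delta^2$, because $\Delta^2H_r$ is a linear combination of third derivatives of $f$. The third follows from $\big||H_r|-g\big|\le|s|+|W_r|$.

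\begin{lemma}\label{le:lower}
If \eqref{eq:jet} holds at $x_0$, then
\[
[s]_r\ge\min\big\{1,\ c\,\big(\varrho(x_0)\,r^{k^2+k}\big)^{N+k+1}\big\}.
\]
\end{lemma}

\begin{proof}
Let $[s]_r\le1$. By \eqref{eq:basic}, $|H_r|_{k,x_0}\le Cr^{-k}$ and $\norm{\phi_r}_{k+1,r}\le C$. For $0<\tau\le1$, inequality \eqref{eq:interp} with radius $\tau r$ gives
\[
(\tau r)^k|\phi_r|_{k,x_0}\le C\big(\tau^{-N}[s]_r+\tau^{k+1}\big).
\]
Take $\tau=[s]_r^{1/(N+k+1)}$, or let $\tau\to0$ if $[s]_r=0$. This yields $|\phi_r|_{k,x_0}\le Cr^{-k}[s]_r^{1/(N+k+1)}$. Now apply \eqref{eq:jet} to $h_r$.
\end{proof}

\subsection{A Caccioppoli inequality}
Interior $H^2$ regularity for the shear-thickening model is proved in \cite{DS}. We need an estimate whose right-hand side is small when $s$ is small, even if $\e y$ varies along the sphere $\{|E|=g\}$.

\begin{lemma}\label{le:grad}
We have $s\in H^1(B_{r/4})$ and
\[
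r[\nabla s]_{r/4}\le C\,([s]_r+\tau),\qquad\text{where}\quad
\tau=\begin{cases}[s]_r&\text{if }[s]_r>1,\\ \norm{\phi_r}_{1,r}&\text{if }[s]_r\le1.\end{cases}
\]
\end{lemma}

\begin{proof}
Rescale to $r=1$ and omit the index. We claim that, for each fixed matrix $Z$, the functions
\begin{equation}\label{eq:lipx}
x\mapsto|H(x)+Z|\qquad\text{and}\qquad x\mapsto\m(H(x)+Z)
\end{equation}
are Lipschitz on $B_{1/2}$ with constant $C(|Z|+\tau)$. If $[s]_1>1$, this follows from \eqref{eq:basic}. Otherwise $|\nabla H|\le C$ on $B_{1/2}$, and $E=H+Z$ satisfies
\[
\big||E|-g\big|\le|Z|+|\phi|/g,\qquad |E:\partial_iH|\le\tfrac12|\partial_i\phi|+C|Z| .
\]
The claim follows because, almost everywhere,
\[
g\,\big|\partial_i|E|\big|\le|E:\partial_iH|+C\big||E|-g\big|,\qquad
|\partial_i(\m(E))|\le\big|\partial_i|E|\big|+C(|E|-g)^+ .
\]

Extend $w=y-h$ by zero outside $B_1$. Let $\Psi_{ij}=\Gamma*(\partial_jw_i-\partial_iw_j)$, where $\Gamma$ is the fundamental solution of $\Delta$. Then $\Psi$ is antisymmetric, $\Div\Psi=w$, and $\norm\Psi_{H^2(B_1)}\le C\norm W$ by Korn's inequality.

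Let $\delta_t$ be a difference quotient in a coordinate direction, with $0<|t|<1/6$. Choose $\eta\in C_c^\infty(B_{1/3})$ with $0\le\eta\le1$ and $\eta=1$ on $B_{1/4}$. The field $v=\Div(\eta^4\delta_t\Psi)$ is solenoidal, and
\[
\e v=\eta^4\delta_tW+\eta^2R,\qquad\norm R\le C\norm W .
\]
Test \eqref{eq:W} with $\delta_{-t}v$. Strong monotonicity, Lipschitz continuity and the claim about \eqref{eq:lipx} give
\[
c\norm{\eta^2\delta_tW}^2\le C(\norm W+\tau)\big(\norm{\eta^2\delta_tW}+\norm R\big)+C\norm{\eta^2\delta_tW}\norm R .
\]
Hence $\norm{\eta^2\delta_tW}\le C(\norm W+\tau)$. The claim also gives $|\delta_ts|\le|\delta_tW|+C(|W|+\tau)$ on $B_{1/4}$. We conclude by \eqref{eq:basic}.
\end{proof}

The term $\phi_r$ can be eliminated by comparing consecutive scales.

\begin{proposition}\label{pr:cacc}
Let $K\ge1$ be an integer, $r_j=2^{-j}$, $a_j=[s]_{r_j}$, and suppose $B_{r_n}\subset\Omega$ for some $n\ge0$. Define
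\begin{equation}\label{eq:T}
T_n=\max\{a_n,1\},\qquad T_j=\max\{a_j,\,2^{-K}T_{j-1}\}\quad(j>n).
\end{equation}
Then $r_j[\nabla s]_{r_j/4}\le C_KT_j$ for all $j\ge n$.
\end{proposition}

\begin{proof}
Note that
\begin{equation}\label{eq:Tdoubling}
a_i\le T_i\le2^{K(j-i)}T_j\qquad(n\le i\le j).
\end{equation}
By Lemma \ref{le:grad}, we may assume $a_j\le1$, and it suffices to show $\norm{\phi_{r_j}}_{1,r_j}\le CT_j$. Let $i_0\ge n$ be the smallest index such that $a_i\le1$ for $i_0\le i\le j$. Either $i_0=n$ or $a_{i_0-1}>1$. In both cases $T_{i_0}\ge2^{-K}$, so \eqref{eq:basic} gives
\[
\norm{\phi_{r_{i_0}}}_{K+1,r_{i_0}}\le CT_{i_0}.
\]

Let $i_0<i\le j$. The difference $H_{r_i}-H_{r_{i-1}}=W_{r_{i-1}}-W_{r_i}$ is biharmonic in $B_{r_i}$. Therefore
\[
\norm{H_{r_i}-H_{r_{i-1}}}_{K+1,r_i}\le C(a_i+a_{i-1})\le CT_i,\qquad
\norm{H_{r_i}+H_{r_{i-1}}}_{K+1,r_i}\le C .
\]
The scalar product of these two fields is $\phi_{r_i}-\phi_{r_{i-1}}$, so $\norm{\phi_{r_i}-\phi_{r_{i-1}}}_{K+1,r_i}\le CT_i$. Summing and using \eqref{eq:Tdoubling}, we get
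\[
r_j^{K+1}\sup_{B_{r_j/2}}|\nabla^{K+1}\phi_{r_j}|\le C\sum_{i=i_0}^j2^{-(K+1)(j-i)}T_i\le CT_j .
\]
Together with the last bound in \eqref{eq:basic} and with \eqref{eq:interp}, this gives $\norm{\phi_{r_j}}_{K,r_j}\le CT_j$.
\end{proof}

\section{Size of the almost active set}\label{s:size}
\subsection{A covering argument}
Let $\Lambda\ge1$ and $t>0$. We call a cube $Q\subset\Omega$ of side $\ell(Q)$ \emph{$(\Lambda,t)$-good} if $s\in H^1(Q)$ and
\[
\ell(Q)^2\int_Q|\nabla s|^2\le\Lambda\int_Qs^2,\qquad \avg Q s^2\ge(9t)^2 .
\]
The next two lemmas hold for any measurable function $s$. We put $Z=\{x\in\Omega:|s(x)|\le t\}$.

\begin{lemma}\label{le:cover}
There is $\kappa=\kappa(\Lambda,N)>1$ with the following property. If $Q$ is $(\Lambda,t)$-good, then $Z\cap Q$ is covered, up to a null set, by disjoint dyadic subcubes $Q_i$ of $Q$ with sides $2^{-k_i}\ell(Q)$, $k_i\ge1$, such that $\sum_i\kappa^{k_i}|Q_i|\le|Q|$.
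\end{lemma}

\begin{proof}
We may assume that $Q$ is the unit cube and $\norm s=1$, so that $t\le1/9$. Let $s_k$ be the piecewise mean of $s$ on the dyadic cubes of generation $k$. By the Poincar\'e and Sobolev inequalities,
\[
\norm{s_{k+1}-s_k}^2\le\norm{s-s_k}^2\le\Lambda4^{-k},\qquad\norm{s_k}_{L^4}\le C(\Lambda).
\]
Let $k_0\ge1$ satisfy $\Lambda4^{-k_0}\le1/2$. Then
\[
\tfrac12\le\norm{s_{k_0}}^2\le\tfrac1{16}+\norm{s_{k_0}}_{L^4}^2\,\big|\{|s_{k_0}|>\tfrac14\}\big|^{1/2}.
\]
So $|\{|s_{k_0}|>1/4\}|\ge2\delta$, where $\delta>0$ depends on $\Lambda$ but not on $k_0$.

Put $\tau_k=\frac18(1+2^{(k_0-k)/2})$. Among the cubes of generation $k\ge k_0$ on which $|s_k|\le\tau_k$, select the maximal ones. They cover almost all of $Z\cap Q$, because $s_k\to s$ almost everywhere and $\tau_k>1/8$. Those of generation $k_0$ have total measure at most $1-2\delta$.

On a selected cube of generation $k>k_0$ we have $|s_k-s_{k-1}|\ge\tau_{k-1}-\tau_k\ge c\,2^{(k_0-k)/2}$. By Chebyshev's inequality, these cubes have total measure at most $C\Lambda4^{-k_0}2^{k_0-k}$. For $1<\kappa\le3/2$ it follows that
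\[
\sum_i\kappa^{k_i}|Q_i|\le\kappa^{k_0}\big(1-2\delta+3C\Lambda4^{-k_0}\big).
\]
Fix $k_0$ so that the bracket is at most $1-\delta$, and then take $\kappa$ close to $1$.
\end{proof}

\begin{lemma}\label{le:count}
Let $\mathcal G$ be a finite family of $(\Lambda,t)$-good cubes from one dyadic grid, and let $b>0$. The points of $Z$ lying in at least $b$ members of $\mathcal G$ form a set of measure at most $\kappa^{-b}|\Omega|$.
\end{lemma}

\begin{proof}
For a cube $Q$ of the grid, let $b_Q(x)$ be the number of members of $\mathcal G$ that contain $x$ and are contained in $Q$. We show by induction, from small cubes to large ones, that
\[
\int_{Z\cap Q}\kappa^{b_Q}\le|Q| .
\]
This is clear if $Q$ is smaller than all members of $\mathcal G$. If $Q\notin\mathcal G$, add the inequalities for its children. If $Q\in\mathcal G$, use Lemma \ref{le:cover} and the bound $b_Q\le k_i+b_{Q_i}$ on $Q_i$. The assertion follows by summing over the maximal members of $\mathcal G$.
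\end{proof}

\subsection{The power law}
\begin{theorem}\label{th:power}
Let $f$ be analytic and have no critical flow in $D$, and let $\Omega\Subset D$ be a Lipschitz domain. Then there is $\gamma>0$, and for every $M>0$ a constant $C$, such that \eqref{eq:power} holds for all flows $y$ in $\Omega$ with $\norm{\e y}\le M$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} Cover $\overline\Omega$ by finitely many balls compactly contained in $D$, and apply Proposition \ref{pr:jet} to each. By the Weierstrass preparation theorem, the subset of a closed ball where a nonzero analytic function has modulus at most $t$ has measure bounded by a constant times a positive power of $t$. We thus obtain one $k$ and a measurable $\varrho$ such that \eqref{eq:jet} holds throughout $\Omega$ and the sets
\[
\Omega_n=\{x\in\Omega:\ \operatorname{dist}(x,\partial\Omega)>2^{-n},\ \varrho(x)\ge2^{-n}\}
\]
satisfy $|\Omega\setminus\Omega_n|\le C2^{-\gamma_0n}$ for some $\gamma_0>0$. By Lemma \ref{le:lower} there is $L\in\mathbb N$, independent of $y$ and $n\ge1$, such that at every $x_0\in\Omega_n$
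\begin{equation}\label{eq:lowerL}
a_j\ge2^{-Ln}\qquad(n\le j\le2n).
\end{equation}

\textbf{Step 2.} Let $K=2(L+2N)$ and $x_0\in\Omega_n$, and define $T_j$ by \eqref{eq:T}. For $n\ge n_0(M)$ we have $T_n\le2^{Nn}$. Since $a_j\le2^{N/2}a_{j-1}$, we always have $T_j\le2^NT_{j-1}$. Let $b$ be the number of indices $j\in(n,2n]$ with $T_j\ne a_j$. For these indices $T_j=2^{-K}T_{j-1}$. Hence
\[
2^{-Ln}\le T_{2n}\le2^{2Nn-Kb},
\]
so $b\le n/2$. Consequently $T_j=a_j$ for at least $n/2-5$ indices $j\in[n+6,2n]$.

\textbf{Step 3.} We use the one-third trick (see, e.g., \cite{Ok}). Consider the $2^N$ translates of the standard dyadic grid by vectors in $\{0,\frac13\}^N$. In one dimension, the endpoints of the intervals of length $\ell\le1$ in the two grids are at least $\ell/3$ apart. So, for each index $j$ from Step 2, one of the grids has a cube $Q\ni x_0$ of side $8r_j$ with $\operatorname{dist}(x_0,\partial Q)\ge8r_j/6$. Then
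\[
B_{r_j}\subset Q\subset B_{16r_j}=B_{r_{j-6}/4}.
\]
Proposition \ref{pr:cacc} and \eqref{eq:Tdoubling} give
\[
r_{j-6}[\nabla s]_{16r_j}\le C_KT_{j-6}\le C_K2^{6K}a_j .
\]
In view of \eqref{eq:lowerL}, the cube $Q$ is $(\Lambda,t_n)$-good for large $n$, where $t_n=2^{-(L+1)n}$ and $\Lambda$ is independent of $y$, $n$ and $x_0$.

\textbf{Step 4.} For each grid, let $\mathcal G$ consist of its $(\Lambda,t_n)$-good cubes with side between $2^{-2n}$ and $1$. For large $n$, every point of $\Omega_n$ lies in at least $2^{-N}(n/2-5)\ge n/32$ members of one of these finite families. By Lemma \ref{le:count},
\[
|\{|s|\le t_n\}|\le C2^{-\gamma_0n}+2^N|\Omega|\,\kappa^{-n/32}
\]
for all $n$ beyond a bound that depends on $y$ only through $M$. This implies \eqref{eq:power} with $\gamma=\min\{\gamma_0,\frac1{32}\log_2\kappa\}/(L+1)$.
\end{proof}

\section{Differentiability of the solution operator}\label{s:diff}
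For a Lipschitz domain $\Omega\Subset D$, let $X$ be the space of solenoidal fields in $H^1(\Omega)^N$, and let $Y=Y(\Omega)$. For $b\in X$, let $S(b)$ be the flow in $b+Y$. It depends only on the trace of $b$. By strong monotonicity and Korn's inequality, $S:X\to X$ is well defined and Lipschitz.

As in \cite[Section 2]{DQ}, $S$ is directionally differentiable. If $y=S(b)$, then $z=S'(b;c)$ is the unique element of $c+Y$ with
\begin{equation}\label{eq:lin}
\mu(\e z,\e v)+\nu(\m'(\e y;\e z),\e v)=0,\qquad\forall v\in Y .
\end{equation}
Indeed, $S(b+tc)-y-tz\in Y$, so strong monotonicity and dominated convergence give
\[
\norm{\e(S(b+tc)-y-tz)}\le C\norm{\m(\e y+t\e z)-\m(\e y)-t\,\m'(\e y;\e z)}=o(t).
\]
Off the sphere $\{|E|=g\}$, the map $\m$ is smooth with symmetric first and bounded second derivatives. On the sphere, $\m'(E;Z)=(\n:Z)^+\n$ with $\n=E/g$.

We also need a Meyers-type estimate. Let $\mathbb A$ be a measurable field of symmetric linear maps on matrices, with spectrum between $\mu$ and $\mu+\nu$. There are $q>2$ and $C$, independent of $\mathbb A$, such that
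\begin{equation}\label{eq:meyers}
p\in Y,\quad(\mathbb A\e p,\e v)=(F,v)\quad\forall v\in Y\qquad\Longrightarrow\qquad\norm{\e p}_{L^q}\le C\norm F .
\end{equation}
Such estimates go back to \cite{GM}. In this form it follows from \v Sne\u\i berg's theorem \cite{Sn} on the stability of invertibility along interpolation scales. The operator $(p,\pi)\mapsto(-\Div\mathbb A\e p+\nabla\pi,\nabla\cdot p)$ is bounded from $W^{1,q}_0\times L^q_0$ to $W^{-1,q}\times L^q_0$, where $L^q_0$ denotes functions of mean zero, and it is invertible for $q=2$, with bounds independent of $\mathbb A$.

\begin{theorem}[Dichotomy]\label{th:main}
Let $f$ be real analytic in $D$. The following are equivalent, where each of (ii)--(v) is required for all Lipschitz domains $\Omega\Subset D$.
\begin{enumerate}[(i)]
\item There is no critical flow in any ball contained in $D$.
\item The active set of every flow has measure zero.
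\item Estimate \eqref{eq:power} holds for some $\gamma>0$, uniformly on bounded sets of flows.
\item The operator $S:X\to L^2(\Omega)^N$ is G\^ateaux differentiable everywhere.
\item The operator $S:X\to L^2(\Omega)^N$ is Fr\'echet differentiable, and for some $\theta>0$ its derivative is $\theta$-H\"older continuous in the operator norm on bounded sets.
\end{enumerate}
If $N=2$ and $f$ is a polynomial, they hold if and only if $\curl f\not\equiv0$.
\end{theorem}

\begin{proof}
Theorem \ref{th:power} gives (i)$\Rightarrow$(iii). The implications (iii)$\Rightarrow$(ii) and (v)$\Rightarrow$(iv) are clear. Under (ii), equation \eqref{eq:lin} is linear, which gives (iv). The last sentence follows from Theorem \ref{th:forces}(a).

\textbf{(iii)$\Rightarrow$(v).} Let $b_1\neq b_2$ lie in a bounded set, with $t:=\norm{b_1-b_2}_X^{1/2}\le1$. Put $y_i=S(b_i)$, $\mathbb A_i=\mu I+\nu\m'(\e y_i)$ and $z_i=S'(b_i)c$. The set
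\[
\big\{\big||\e y_1|-g\big|\le t\big\}\cup\{|\e y_1-\e y_2|>t\}
\]
has measure at most $C(t^\gamma+t^2)$. Outside it, the segment from $\e y_1$ to $\e y_2$ misses the sphere, so $|\mathbb A_1-\mathbb A_2|\le Ct$ there.

Given $F\in L^2$, let $p$ be as in \eqref{eq:meyers} with $\mathbb A=\mathbb A_1$, and let $1/r=1/2-1/q$. Since $z_1-z_2\in Y$, equation \eqref{eq:lin} yields
\[
(F,z_1-z_2)=((\mathbb A_2-\mathbb A_1)\e z_2,\e p)\le C\big(t^\gamma+t^2+t^r\big)^{1/r}\norm c_X\norm F .
\]
So the G\^ateaux derivative is H\"older continuous in the operator norm, with $\theta=\min\{\gamma,2\}/(2r)$. In particular it is a Fr\'echet derivative.

\textbf{(iv)$\Rightarrow$(i).} Suppose $h$ is a critical flow near a point, which we take as the origin. Let $\n=\e h/g$, and choose coordinates as in \eqref{eq:diag} for $E=\n(0)$. There is a homogeneous cubic $\psi$ such that $c=\nabla^\perp\psi$ satisfies $\n(0):\e c=x_1+x_2$.

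On a small ball $\Omega=B_r$ we have $S(h)=h$. Let $z=S'(h;c)$. By (iv), $S'(h;-c)=-z$. Subtracting and adding the two equations \eqref{eq:lin}, and using $\nu\neq0$, we obtain for all $v\in Y(B_r)$
\[
\int_{B_r}\big(2\mu\e z+\nu(\n:\e z)\n\big):\e v=0,\qquad\int_{B_r}|\n:\e z|\,\n:\e v=0 .
\]
The first equation is linear and coercive. With $\n$ frozen at the origin it is solved by $c$, because an affine stress has constant divergence. Hence $r^{-2}z(r\,\cdot)\to c$ in $H^1(B_1)$ as $r\to0$. Passing to the limit in the second equation gives
\[
\int_{B_1}|x_1+x_2|\,\partial_1\partial_2\varphi=0,\qquad\forall\varphi\in C_c^\infty(B_1).
\]
This is false, since $\partial_1\partial_2|x_1+x_2|$ is a nonzero measure.
\end{proof}

\begin{corollary}
Assume (i), and let $\Omega\Subset D$ be a Lipschitz domain. Let $U$ be a Hilbert space, $\mathcal E:U\to X$ a bounded linear lifting of boundary controls, $z_d\in L^2(\Omega)^N$ and $\alpha\ge0$. Then
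\[
j(u)=\tfrac12\norm{S(\mathcal Eu)-z_d}^2+\tfrac\alpha2\norm u_U^2
\]
is of class $C^{1,\theta}$ on bounded sets. Let $\bar u$ be a local minimizer of $j$ on a convex set $U_{\rm ad}$, with state $\bar y$, and put $\mathbb A=\mu I+\nu\m'(\e\bar y)$. Then there is a unique $p\in Y$ with
\begin{align*}
&(\mathbb A\e p,\e v)=(\bar y-z_d,v),&&\forall v\in Y,\\
&(\bar y-z_d,\mathcal Ed)-(\mathbb A\e p,\e\mathcal Ed)+\alpha(\bar u,d)_U\ge0,&&\forall d\in U_{\rm ad}-\bar u .
\end{align*}
\end{corollary}

\begin{proof}
The regularity follows from (v). Define $p$ by the first equation, and let $z=S'(\mathcal E\bar u)\mathcal Ed$. Test that equation with $z-\mathcal Ed$, and \eqref{eq:lin} with $p$. This identifies the left-hand side of the inequality as $j'(\bar u)d$.
\end{proof}

\section{Strong stationarity for localized controls}\label{s:strong}
From now on $\nu>0$. Let $\Omega$ be a bounded Lipschitz domain, $\omega\subset\Omega$ an open set with $|\partial\omega|=0$, and $U=L^2(\omega)^N$. Let $f,z_d\in L^2(\Omega)^N$ and $\alpha>0$. For $u\in U$, let $y(u)\in Y=Y(\Omega)$ solve \eqref{eq:state} with force $f+\mathbf 1_\omega u$. We consider
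\begin{equation}\label{eq:P}
\min_{u\in U}\ j(u)=\tfrac12\norm{y(u)-z_d}^2+\tfrac\alpha2\norm u^2 .
\end{equation}
For $\omega=\Omega$ and $f=0$ this is the problem of \cite{DQ}. Let $\bar y=y(\bar u)$, $\A=\{|\e\bar y|=g\}$ and $\n=\e\bar y/g$ on $\A$. Following \cite[Section 5]{DQ}, we call $\bar u$ \emph{strongly stationary} if there are $p\in Y$ and $\lambda\in L^2(\Omega)^{N\times N}$ such that
\begin{subequations}\label{eq:SS}
\begin{align}
&\mu(\e p,\e v)+\nu(\lambda,\e v)=(\bar y-z_d,v),&&\forall v\in Y,\label{eq:SSa}\\
&p+\alpha\bar u=0,&&\text{a.e. in }\omega,\label{eq:SSb}\\
&\lambda=\m'(\e\bar y)\e p,&&\text{a.e. in }\Omega\setminus\A,\label{eq:SSc}\\
&\int_\A\lambda:\e v\ge\int_\A(\n:\e v)^+\,\n:\e p,&&\forall v\in Y.\label{eq:SSd}
\end{align}
\end{subequations}

\subsection{Necessity in the absence of critical flows}
\begin{theorem}\label{th:strong}
Let $f$ be analytic and have no critical flow in $\Omega\setminus\overline\omega$. Then every local minimizer $\bar u$ of \eqref{eq:P} is strongly stationary.
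\end{theorem}

\begin{proof}
Theorem \ref{th:main}, applied on balls in $\Omega\setminus\overline\omega$, gives $|\A\setminus\omega|=0$. This allows us to adapt the density argument of \cite{Mignot,DQ}. Define $\mathsf B:Y\to L^2(\A)$ by $\mathsf Bv=\n:\e v$. It vanishes on $Y_0=\{v\in Y:v=0\text{ in }\omega\}$. The form
\[
a(z,v)=\mu(\e z,\e v)+\nu\int_{\Omega\setminus\A}\m'(\e\bar y)\e z:\e v
\]
is an equivalent scalar product on $Y$. For $d\in Y'$, let $z_d^{\rm lin}\in Y$ solve
\begin{equation}\label{eq:linloc}
a(z,v)+\nu((\mathsf Bz)^+,\mathsf Bv)=\langle d,v\rangle,\qquad\forall v\in Y .
\end{equation}
It depends Lipschitz continuously on $d\in Y'$. For $d\in U$ it is the directional derivative of the state, so local optimality gives
\begin{equation}\label{eq:Bstat}
(\bar y-z_d,z^{\rm lin}_d)+\alpha(\bar u,d)\ge0,\qquad\forall d\in U .
\end{equation}
Using $\pm d$ we get $|(\bar u,d)|\le C\norm d_{Y'}$. By the Hahn--Banach theorem, some $p\in Y$ satisfies \eqref{eq:SSb}. After adding an element of $Y_0$ to $p$, the functional $F(v)=(\bar y-z_d,v)-a(p,v)$ vanishes on $Y_0$.

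Let $z\in Y$ be $a$-orthogonal to $Y_0$, and define $d\in Y'$ by \eqref{eq:linloc}. Then $d$ annihilates $Y_0$, so it lies in the closure of $U$ in $Y'$. Passing to the limit in \eqref{eq:Bstat} gives $(\bar y-z_d,z)\ge\langle d,p\rangle$, that is,
\[
F(z)\ge\nu((\mathsf Bz)^+,\mathsf Bp).
\]
Neither side changes when an element of $Y_0$ is added to $z$. So the inequality holds for all $z\in Y$. It implies $|F(z)|\le C\norm{\mathsf Bz}$, whence $F=\nu(\eta,\mathsf B\,\cdot)$ for some $\eta\in L^2(\A)$. We obtain \eqref{eq:SS} with $\lambda=\eta\n$ on $\A$ and $\lambda$ given by \eqref{eq:SSc} elsewhere.
\end{proof}

\subsection{Failure for zero force}
In the plane, Theorem \ref{th:strong} applies to $f=c\,(-x_2,x_1)$ for every $c\ne0$. We show that its conclusion can fail for $c=0$.

\begin{theorem}\label{th:counter}
Let $N=2$, $f=0$ and $\mu,\nu,g>0$. Let $\Omega=B_R(0)$ and $\omega=\Omega\setminus\overline{B_1(0)}$, with $R$ sufficiently large. For every sufficiently small $\alpha>0$ there is $z_d\in L^2(\Omega)^2$ such that \eqref{eq:P} has a unique global minimizer, and this minimizer is not strongly stationary.
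\end{theorem}

\begin{proof}
\textbf{Step 1: the state and the control.} We use polar coordinates $(r,\vartheta)$, and a dot denotes $r\partial_r$. Let $\n=\operatorname{diag}(1,-1)/\sqrt2$. For radial $\rho$ put $\mathcal F[\rho]=\nabla^\perp(\rho\,x_1x_2)/\sqrt2$. Then $\mathcal F[1]=\n x$, and direct computation gives
\begin{gather}
\Delta\mathcal F[\rho]=\mathcal F[r^{-2}(\ddot\rho+4\dot\rho)],\qquad
\mathcal F[1+r^{-4}]=\tfrac1{\sqrt8}\nabla\big((r^2-r^{-2})\cos2\vartheta\big),\label{eq:F1}\\
|\e\mathcal F[\rho]|^2=(\rho+\dot\rho)^2\cos^22\vartheta+\big(\rho+\tfrac12\dot\rho+\tfrac14\ddot\rho\big)^2\sin^22\vartheta .\label{eq:F2}
\end{gather}

For large $R$ there is a smooth nonincreasing $\rho_0$ with $\rho_0=1$ for $r\le2$, $\rho_0<1$ for $r>2$ and $\rho_0=0$ near $R$, such that $|\dot\rho_0|,|\ddot\rho_0|\le\frac12$, and $\ddot\rho_0\le0$ where $\rho_0\ge\frac12$. For $\rho_0$, both brackets in \eqref{eq:F2} lie in $[-\frac12,\max\{\rho_0,\frac58\}]$.

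Let $\rho_1$ vanish on $[0,1]$ and be smooth on $[1,R]$, with
\[
\rho_1=-\frac{(r^2-1)^3}{12r^4}\ \text{ on }[1,3],\qquad
\ddot\rho_1+4\dot\rho_1=r^2+r^{-2}\ \text{ near }R,\qquad\rho_1(R)=\dot\rho_1(R)=0 .
\]
On $(1,3]$, the functions $\rho_1,\dot\rho_1,\ddot\rho_1$ are negative and $\ddot\rho_1+4\dot\rho_1=r^{-2}-r^2$. Fix a small $\tau>0$ and set
\[
\rho=\rho_0+\tau\rho_1,\qquad\bar y=g\,\mathcal F[\rho],\qquad
w=\frac{\mu g}2\,\mathcal F\big[\tau(1+r^{-4})-r^{-2}(\ddot\rho+4\dot\rho)\big]\ \text{ in }\omega .
\]
Then $\bar y\in Y\cap W^{2,\infty}$ and $\e\bar y=g\n$ in $B_1$. By \eqref{eq:F2}, $|\e\bar y|<g$ for $1<r\le R$.

The field $w$ vanishes near $\partial\Omega$ and equals $\beta\n x$ for $1<r<2$, where $\beta=\mu g\tau$. Extending it by this formula to $B_1$, we obtain a smooth $w\in Y$. Let $\bar u=w|_\omega$. The potential in \eqref{eq:F1} vanishes at $r=1$, so $\mathbf 1_\omega\bar u+\frac\mu2\Delta\bar y$ is a gradient in $\Omega$. Hence $\bar y=y(\bar u)$ and $\A=\overline{B_1}$.

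\textbf{Step 2: an interior estimate.} For any $u\in U$, put $y=y(u)$, $z=y-\bar y$ and $s=|\e y|-g$. We claim that
\begin{equation}\label{eq:L4}
\norm s_{L^4(B_{1/4})}\le C_0\big(\norm s_{L^1(B_{1/2})}+\norm{\e z}^2\big)
\end{equation}
with $C_0$ independent of $u$. On a ball $B_r(x_0)\subset B_1$ we use the notation of Section \ref{s:local}, and set $G=H_r-g\n$. Since $|s|\le|\e z|$ in $B_1$, \eqref{eq:basic} gives $[G]_r\le C[\e z]_r$. The field $G$ is biharmonic and $\phi_r=2g\,\n:G+|G|^2$. Interior estimates for $\n:G$ and for $G$ therefore yield
\[
\norm{\phi_r}_{1,r}\le\frac C{|B_r|}\int_{B_r(x_0)}|\phi_r|+C[\e z]_r^2 .
\]
By \eqref{eq:basic} and Lemma \ref{le:grad}, $r[\nabla s]_{r/4}\le C([s]_r+[\e z]_r^2)$. For $\frac14\le a<b\le\frac12$, the Sobolev inequality and a covering of $B_a$, with $r=b-a$, now give
\begin{align*}
\norm s_{L^4(B_a)}&\le C(b-a)^{-2}\big(\norm s_{L^2(B_b)}+\norm{\e z}^2\big)\\
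&\le\tfrac12\norm s_{L^4(B_b)}+C(b-a)^{-6}\big(\norm s_{L^1(B_{1/2})}+\norm{\e z}^2\big).
\end{align*}
Here we used $\norm s_{L^2}\le\norm s_{L^1}^{1/3}\norm s_{L^4}^{2/3}$ and Young's inequality. The iteration lemma \cite[Lemma 6.1]{Giusti} removes the first term on the right and proves \eqref{eq:L4}.

\textbf{Step 3: the desired state.} Choose $\zeta_0\in C_c^\infty(B_1)$ with $0\le\zeta_0\le1$ and $\zeta_0=1$ on $B_{1/2}$. Put $\zeta_1=\delta^{-5/4}\zeta_0(\cdot/\delta)$ and $\zeta=\frac12\zeta_0-\zeta_1$. As $\delta\to0$, we have $\norm{\zeta_1}_{L^{4/3}}=O(\delta^{1/4})$, while the integral of $\zeta_1$ over a diameter is at least $\delta^{-1/4}$. So we can fix $\delta<\frac14$ with
\begin{equation}\label{eq:zeta}
C_0\norm{\zeta_1}_{L^{4/3}}\le\tfrac12,\qquad\int_{B_1\cap\{x_1=x_2\}}(\mu+\nu\zeta)\,d\mathcal H^1<0 .
\end{equation}
Define $z_d=\bar y-\alpha\Div(\mu\e w+\nu\beta\zeta\n)$.

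\textbf{Step 4: global optimality.} Testing the difference of the state equations with $w$ gives $(\bar u,u-\bar u)=\mu(\e z,\e w)+\nu(\m(\e y),\e w)$. Hence
\[
j(u)-j(\bar u)=\tfrac12\norm z^2+\tfrac\alpha2\norm{u-\bar u}^2+\alpha\nu I,\qquad
I=(\m(\e y),\e w)-\beta(\zeta,\n:\e z).
\]
We show that $I\ge-C\norm{\e z}^2$, with $C$ independent of $u$ and $\alpha$.

Choose $r_1\in(1,2)$ with $\n:\e\bar y\ge g/2$ on $B_{r_1}$. On $B_{r_1}$ we have $\e w=\beta\n$, so $\m(\e y):\e w<0$ requires $|\e z|\ge g/2$. Outside $B_{r_1}$, $|\e\bar y|$ stays below $g$ by a fixed amount, so $\m(\e y)\neq0$ requires $|\e z|\ge c>0$. As $|\m(\e y)|\le|\e z|$, it follows that $\m(\e y):\e w\ge-C|\e z|^2$ in $\omega$.

In $B_1$ we have $2g(s-\n:\e z)=|\e z|^2-s^2$. Therefore
\[
0\le s-\n:\e z\le\frac{|\e z|^2}{2g},\qquad\m(\e y):\n\ge s^+-\frac{|\e z|^2}{2g}.
\]
Since $s^+-\frac12\zeta_0s\ge\frac12\zeta_0|s|$, we conclude from \eqref{eq:L4} and \eqref{eq:zeta} that
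\begin{align*}
I&\ge\beta\int_{B_1}(s^+-\zeta s)-C\norm{\e z}^2\\
&\ge\beta\Big(\tfrac12\norm s_{L^1(B_{1/2})}-\norm{\zeta_1}_{L^{4/3}}\norm s_{L^4(B_{1/4})}\Big)-C\norm{\e z}^2\ge-C\norm{\e z}^2 .
\end{align*}
Monotonicity gives $\mu\norm{\e z}^2\le\norm{u-\bar u}\norm z$. By Young's inequality, for small $\alpha$,
\[
j(u)-j(\bar u)\ge\tfrac\alpha4\norm{u-\bar u}^2,\qquad\forall u\in U .
\]

\textbf{Step 5: no multipliers exist.} Suppose $(p,\lambda)$ satisfies \eqref{eq:SS}. Adding \eqref{eq:SSd} for $v$ and $-v$ gives $\int_{B_1}|\n:\e v|\,\n:\e p\le0$. Fix a solenoidal $v_0\in C_c^\infty(B_1)^2$ with $\n:\e v_0\not\equiv0$. Take $v=v_0((\cdot-x_0)/t)$ and let $t\to0$ at Lebesgue points $x_0$ of $\e p$. This shows $\n:\e p\le0$ almost everywhere in $B_1$.

Let $\chi\ge0$ be a smooth function of one variable. There is $v\in Y$ with $\e v=-\chi(x_1-x_2)\n$ in $B_1$: take the stream function $\Psi(x_1-x_2)$ with $\sqrt2\,\Psi''=\chi$, cut off outside $B_2$. In $\omega$ we have $p=-\alpha w$ and $\lambda=0$. So \eqref{eq:SSa} and the definition of $z_d$ give
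\[
\int_{B_1}(\mu\e p+\nu\lambda):\e v=\alpha\beta\int_{B_1}(\mu+\nu\zeta)\,\chi(x_1-x_2).
\]
The left-hand side is nonnegative, by $\n:\e p\le0$ and \eqref{eq:SSd}. By \eqref{eq:zeta}, the right-hand side is negative if $\chi\not\equiv0$ is supported close enough to $0$. This is a contradiction.
\end{proof}

\end{document}
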